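# Short Proofs for Facets of the Prize Collecting Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

In the Prize Collecting Traveling Salesman Problem a tour may skip cities, subject to a bound on the total prize lost. Balas (1989) described two families of facets for the associated polytope, one coming from subtour elimination and one from the knapsack polytope. This paper derives both by inserting a node into a cycle, under the assumption that prizes are nonnegative and any single city may be skipped. Balas's theorem on the second family concerns lifted minimal cover facets with at least one zero coefficient, and it turns out to be false as printed. We determine exactly when its conclusion holds. If at least three cities lie outside the cover, the inequality defines a facet if and only if any two cities of the cover are both avoided by some tight knapsack solution. The remaining case is also settled. The proofs use no earlier results on traveling salesman or knapsack facets.

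## 1. INTRODUCTION

Consider the complete directed graph on a set $N$ of $n\ge 3$ nodes, with a loop at every node. Node $i$ has a prize, or weight, $w_i$, and $U$ bounds the weight that may be left uncollected. We assume throughout that $0\le w_i\le U$. The upper bound is the standing assumption of [1, Section 4].

A *solution* consists of one directed cycle on at least two nodes, together with the loops at the remaining nodes, whose total weight must not exceed $U$. We identify a solution with its cycle and with its incidence vector $x\in\{0,1\}^{N\times N}$, which satisfies

$$\sum_{j\in N}x_{ij}=\sum_{j\in N}x_{ji}=1,\qquad i\in N. \tag{1.1}$$

Three polytopes will be needed:

- $P^*$, the convex hull of the solutions;
- $P_0$, the same polytope without the weight bound, that is, $P^*$ for $w=0$;
- $KP:=\operatorname{conv}\{y\in\{0,1\}^N\mid wy\le U\}$, the knapsack polytope.

We write $g(L)=\sum_{i\in L}g_i$ and $x(A,B)=\sum_{i\in A}\sum_{j\in B}x_{ij}$. An *arc* is never a loop. To *insert* $u$ into the arc $(i,j)$ is to replace that arc by $(i,u),(u,j)$ and delete the loop at $u$.

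Let $S$ be a minimal cover: $w(S)>U$, but $w(S-i)\le U$ for all $i\in S$. Partition $N\setminus S$ into $T$ and $Z\ne\emptyset$. Let $\alpha_i$ be $1$ on $S$, a positive integer on $T$, and $0$ on $Z$, and suppose that $\alpha y\le |S|-1$ defines a facet of $KP$. The final theorem of Balas's paper [1, Theorem 4.8] asserts that

$$\sum_{i\in N}\alpha_i x_{ii}\le |S|-1 \tag{1.2}$$

defines a facet of $P^*$ if and only if $T\neq\emptyset$.

This statement cannot be proved as it stands, because its "if" part fails for every $n\ge5$ (Example 3.1). We prove its "only if" part in full, and its "if" part in every instance where it is true. Call $L\subseteq N$ *tight* if $w(L)\le U$ and $\alpha(L)=|S|-1$. The condition that should replace $T\ne\emptyset$ is

**(C)** *For any two nodes of $S$, some tight set contains neither of them.*

This condition is always necessary, and it is sufficient when $|N\setminus S|\ge3$ (Theorem 4.2). When $|N\setminus S|=2$, two further weight inequalities are needed (Theorem 4.3).

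The argument in [1] uses sequential lifting, the structure theory of knapsack facets, and a series of interchanges that determine the multipliers one class at a time. Ours rests on one observation: a node with coefficient zero can be inserted into *any* arc of a cycle. This disposes of the arc variables, and the loop variables are then handled by the definition of a facet of $KP$. Insertion also gives a single short proof for the subtour elimination facets of $P_0$ and $P^*$ (Theorem 2.2). The proofs of these in [1] depend on Grötschel's theorem [5] for the ordinary traveling salesman polytope, which we do not need.

Several ingredients are borrowed. Normalizing at a node of $Z$ and inserting that node both occur in Balas's proof. Deleting a node to turn cycles into paths is the projective approach of Queyranne and Wang [8]. Lemma 4.1 is essentially the known description of the equations satisfied by all tours [6], written in those coordinates. Kaibel and Stephan [7, Theorem 3.2] patch such descriptions together over overlapping node sets, as we do in Theorem 4.2. Further facets of these and related polytopes are studied in [2–4]. We know of no earlier correction of Theorem 4.8, but we have not seen the full texts of [2, 3].

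Section 2 gives a facet test and applies it to the subtour elimination inequalities. Section 3 collects a few facts about tight sets and presents the counterexample. Section 4 treats the face defined by (1.2).

## 2. THE POLYTOPES $P_0$ AND $P^*$

Fix a node $z$ and let $M:=N-z$. Call an equation or inequality with left hand side $\gamma x$ *reduced* (at $z$) if $\gamma_{iz}=\gamma_{zi}=0$ for all $i\in N$.

**Proposition 2.1.** *We have $\dim P^*=(n-1)^2$. A valid reduced inequality $\beta x\le\beta_0$ with $\beta\ne0$ defines a facet of $P^*$ if and only if every reduced equation that holds on its face is a multiple of $\beta x=\beta_0$.*

*Proof.* By (1.1), the variables $x_{ij}$ with $i,j\in M$ determine the others affinely, so they serve as coordinates on $P^*$. The reduced equations are the equations in these coordinates. Both claims therefore follow if $P^*$ is full dimensional in them.

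Let a reduced equation $\gamma x=\gamma_0$ hold on $P^*$. Any arc $(i,j)$ within $M$ lies on a cycle with node set $M$. Inserting $z$ into this arc lowers $\gamma x$ by $\gamma_{ij}$, so $\gamma_{ij}=0$. A solution without loops now gives $\gamma_0=0$, and a solution whose only loop is at $i$ gives $\gamma_{ii}=0$. ∎

We turn to the subtour elimination inequalities, in cutset form. In this section $S$ need not be a cover.

**Theorem 2.2.** *Partition $N$ into sets $S$ and $R$ with at least two nodes each, and let $k\in S$, $l\in R$. Put $p=1$ if $w(S)\le U$ and $p=0$ otherwise. Define $q$ from $w(R)$ in the same way. Then*

$$x(S,R)+p\,x_{kk}+q\,x_{ll}\ge1 \tag{2.1}$$

*is valid for $P^*$ and defines a facet of it.*

*Proof.* A solution with $x(S,R)=0$ has loops on all of $S$ or on all of $R$. Then $p\,x_{kk}=1$ or $q\,x_{ll}=1$, so (2.1) is valid.

Choose $z\in S-k$ and $v\in R-l$. Since $x(S,R)+x(R,R)=|R|$, inequality (2.1) is equivalent to

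$$x(R,R)-p\,x_{kk}-q\,x_{ll}\le |R|-1, \tag{2.2}$$

which is reduced at $z$. Let a reduced equation $\gamma x=\gamma_0$ hold on its face.

Call a cycle *split* if it consists of a path in $S$ followed by a path in $R$. The face contains every split cycle that has no loops, or a single loop at a node other than $k$ and $l$. Let $u\in\{z,v\}$, and let $(i,j)$ be an arc within $N-u$ with at least one end on the same side as $u$. Some split cycle on $N-u$ uses $(i,j)$, and it stays split when $u$ is inserted there. Hence

$$\gamma_{iu}+\gamma_{uj}=\gamma_{ij}+\gamma_{uu}.$$

With $u=z$, this shows that $\gamma$ vanishes on all arcs with an end in $S$. With $u=v$, the arcs $(z,j)$ and $(j,z)$ give $\gamma_{vj}=\gamma_{jv}=\gamma_{vv}$ for $j\in R-v$. The arcs within $R-v$ then give $\gamma_{ij}=\gamma_{vv}$. After subtracting $\gamma_{vv}$ times the equality form of (2.2), we may thus assume that $\gamma$ vanishes on all arcs.

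The split cycles above now give $\gamma_0=0$ and $\gamma_{ii}=0$ for $i\ne k,l$. The face also contains a split cycle on $N-k$ if $p=0$, and a cycle on $R$ if $p=1$. Either one gives $\gamma_{kk}=0$. Likewise $\gamma_{ll}=0$, and Proposition 2.1 applies. ∎

**Corollary 2.3.** *In the setting of Theorem 2.2, let $p',q'\in\{0,1\}$. The inequality $x(S,R)+p'x_{kk}+q'x_{ll}\ge1$ is valid for $P^*$ if and only if $p'\ge p$ and $q'\ge q$. It defines a facet if and only if $(p',q')=(p,q)$.*

*Proof.* If $p'<p$, a cycle on $R$ violates the inequality, and if $q'<q$, a cycle on $S$ does. Otherwise it follows from (2.1), and its face lies in the facet defined by (2.1). If $p'>p$, this face misses the split cycles on $N-k$, so it is smaller than the facet. The case $q'>q$ is symmetric. ∎

For $w=0$ we obtain the facets of $P_0$ in [1, Theorem 2.2]. The choices $(p',q')=(0,0)$ and $(1,0)$ give those in [1, Theorems 4.2 and 4.3]. The choice $(1,1)$ gives [1, Corollary 4.4], and shows that the hypothesis $w(S)\le U$ must be added there.

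## 3. THE POLYTOPE $KP$

From now on $S,T,Z$ and $\alpha$ are as in Section 1, and $F$ is the face of $P^*$ defined by (1.2). A solution lies in $F$ exactly when its set of loops is tight. We number $S=\{1,\dots,s\}$ so that $w_1\ge\dots\ge w_s$. Note that $s\ge2$.

Since $KP$ is full dimensional, the hypothesis that $\alpha y\le s-1$ defines a facet of it says the following.

**(K)** *If $g(L)=g_0$ for all tight sets $L$, then $(g,g_0)$ is a multiple of $(\alpha,s-1)$.*

Fix $z\in Z$, so that (1.2) is reduced. Let $M:=N-z$ and $K:=M\setminus S$. Call $D\subseteq M$ a *core* if $M\setminus D$ is tight, and call the core *rich* if $N\setminus D$ is tight as well.

Removing a node of $Z$ from a tight set leaves it tight. Hence $M\setminus L$ is a core for every tight $L$, and (C) says that any two nodes of $S$ lie in a common core. The solutions in $F$ are the cycles on $D+z$ with $D$ a core, and the cycles on $D$ with $D$ a rich core.

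Every core satisfies $\alpha(D)=\alpha(T)+1$. If $T\neq\emptyset$, this exceeds each $\alpha_i$, so $|D|\ge2$. We shall use three more facts.

**(a)** $K+i$ is a core for each $i\in S$, because $S-i$ is tight.

**(b)** A core remains a core if a node of $Z-z$ is added to it, or if one of its nodes in $S$ is exchanged for a new node of $S$ that is at least as heavy. These operations preserve richness.

**(c)** Some core is rich. Otherwise $y_z=0$ would hold for all tight sets, contrary to (K).

These facts show how (C) differs from Balas's condition. If $T=\emptyset$, no core contains two nodes of $S$, so (C) implies $T\ne\emptyset$. If $T\ne\emptyset$, then by (K) some tight set meets $T$, and such a set misses at least two nodes of $S$. In view of (b), then, $T\ne\emptyset$ means that some core contains the two *heaviest* nodes of $S$, whereas (C) means that some core contains the two *lightest*. The conditions agree if $s=2$ or if the nodes of $S$ have equal weights, but not in general.

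**Example 3.1.** Let $n\ge5$, $U=7$ and $w=(4,2,2,4,1,\dots,1)$. Then $S=\{1,2,3\}$ is a minimal cover. With $T=\{4\}$, the inequality

$$y_1+y_2+y_3+y_4\le2$$

is valid for $KP$. It defines a facet, because the $n$ tight sets

$$\{1,2\},\quad\{1,3\},\quad\{2,3\},\quad\{2,4\},\quad\{2,3,j\}\ \ (5\le j\le n)$$

have linearly independent incidence vectors. All hypotheses of [1, Theorem 4.8] hold, and $T\ne\emptyset$.

However, $w_1+w_4>U$, so every tight set contains node 2 or node 3. Hence $x_{23}=0$ on $F$, and $F$ is not a facet by Proposition 2.1. Indeed, the stronger inequality $x_{11}+x_{22}+x_{33}+x_{44}+x_{23}\le2$ is valid for $P^*$.

## 4. THE FACE $F$

We first describe all reduced equations that hold on $F$.

**Lemma 4.1.** *Let $T\ne\emptyset$, let $\gamma x=\gamma_0$ be reduced, and put $g_i:=\gamma_{ii}$. The equation holds on $F$ if and only if, for each core $D$, all arcs within $D$ have the same coefficient $c(D)$, where*

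$$(|D|-1)\,c(D)+g(M\setminus D)=\gamma_0, \tag{4.1}$$

*and $c(D)=0$ if $D$ is rich.*

*Proof.* Suppose the equation holds on $F$. Let $H$ be the arc set of a cycle on the core $D$. Inserting $z$ into any arc $e$ of $H$ gives a solution in $F$, so

$$\gamma(H)-\gamma_e+g(M\setminus D)=\gamma_0 .$$

Thus all arcs of $H$ have the same coefficient. This coefficient satisfies (4.1), so it does not depend on $H$. If $D$ is rich, then $H$ itself gives a solution in $F$, and comparison yields $\gamma_e=0$.

The converse follows by evaluating $\gamma x$ on the cycles on $D+z$ and, for rich $D$, on the cycles on $D$. ∎

In particular, *two cores that share two nodes have the same value of $c$.*

**Theorem 4.2.** *Let $S$ be a minimal cover, let $Z\neq\emptyset$, and let $\alpha y\le s-1$ define a facet of $KP$, as in Section 1. If (1.2) defines a facet of $P^*$, then (C) holds, and in particular $T\ne\emptyset$. Conversely, if (C) holds and $|N\setminus S|\ge3$, then (1.2) defines a facet of $P^*$.*

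*Proof.* If (C) fails for $i,j\in S$, the reduced equation $x_{ij}=0$ holds on $F$. By Proposition 2.1, $F$ is then not a facet.

Now assume (C) and $|K|\ge2$, and let a reduced equation $\gamma x=\gamma_0$ hold on $F$. We claim that all cores have the same value of $c$.

The cores $K+i$ all contain $K$, so they have a common value $c_0$. They cover every arc within $M$ that has an end in $K$. Hence $c(D)=c_0$ for every core $D$ that meets $K$.

Consider a core $D\subseteq S$. If $Z$ has a second node, adding it to $D$ gives a core that meets $K$, so $c(D)=c_0$. Otherwise $K=T$. Choose distinct $k,k'\in T$. By (K), the equation $y_k=y_{k'}$ fails for some tight set, so some core $D'$ contains exactly one of $k,k'$. Since $|D'\cap S|=1+\alpha(T\setminus D')$ and $|D|=1+\alpha(T)$, we have

$$2\le|D'\cap S|<|D|.$$

By (b), exchanges turn $D'$ into a core that contains nodes 1 and 2 and still meets $K$. Thus $\gamma_{12}=c_0$. Exchanges also turn $D$ into a core containing 1 and 2, and each of them keeps at least two nodes because $|D|\ge3$. Thus $c(D)=\gamma_{12}=c_0$, which proves the claim.

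Some core is rich, so $c_0=0$. By (C) and (a), every arc within $M$ lies in a core, so $\gamma$ vanishes on all arcs. Now (4.1) says that $g(L)=\gamma_0$ for every tight set $L$. By (K), $\gamma x=\gamma_0$ is a multiple of the equality form of (1.2), and Proposition 2.1 applies. ∎

The proof in [1] takes for granted that every arc within $M$ is used by a solution in $F$ with a loop at $z$. This is the step that fails in Example 3.1. When it does hold, every arc within $M$ lies in a rich core, and Lemma 4.1 gives at once that $\gamma$ vanishes on all arcs. In those instances the sufficiency proof consists of the lemma followed by (K), whatever the size of $N\setminus S$.

Condition (C) forces both $T$ and $Z$ to be nonempty, so the only case left is $T=\{k\}$, $Z=\{z\}$. Put $m:=\alpha_k$. The cores are then the pairs $\{i,k\}$ with $i\in S$, and certain $(m+1)$-subsets of $S$, which we call *inner* cores. A set $D\subseteq M$ with $\alpha(D)=m+1$ is a rich core exactly when $w(N\setminus D)\le U$.

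**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, let $N\setminus S=\{k,z\}$ and assume (C).*

*(i) Suppose $m=1$. List $M$ as $v_1,\dots,v_{n-1}$ by nonincreasing weight. Then $F$ is a facet if and only if $\{v_1,v_{n-1}\}$ and $\{v_2,v_3\}$ are rich.*

*(ii) Suppose $m\ge2$. Let $r$ be the first node of $S$ missed by some inner core, with $r=s$ if there is none. Then $F$ is a facet if and only if $\{1,\dots,m+1\}$ and $\{r,k\}$ are rich.*

*Proof.* Since $\alpha(M)\ne s-1$, subtracting a unique multiple of the equality form of (1.2) brings any reduced equation to one with $\gamma_0=g(M)$. Then (4.1) reads $c(D)=g(D)/(|D|-1)$. Every arc within $M$ lies in a core, so $g$ determines the equation.

Distinct cores can share two nodes only if $m\ge2$ and both are inner. When $m\ge 2$, each inner core is linked to $\{1,\dots,m+1\}$ by exchanges that keep at least two nodes. By Lemma 4.1 and Proposition 2.1, therefore, $F$ is a facet if and only if the following conditions on $g\in\mathbb R^M$ force $g=0$:

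$$g(D)=0\text{ for all rich cores }D;\qquad\text{if }m\ge2,\ g(D)\text{ is the same for all inner cores }D. \tag{4.2}$$

(i) If both pairs are rich, so are all pairs $\{v_1,v_j\}$. Together with $\{v_2,v_3\}$ they force $g=0$. If $\{v_1,v_{n-1}\}$ is not rich, no rich pair contains $v_{n-1}$, and the unit vector at $v_{n-1}$ satisfies (4.2). If $\{v_2,v_3\}$ is not rich, every rich pair contains $v_1$, and we may take $g=1$ at $v_1$ and $g=-1$ elsewhere.

(ii) Suppose both sets are rich and $g$ satisfies (4.2). We first check that $g_r=\dots=g_s$. This is trivial if $s=m+1$, since then $r=s$. Otherwise, by (b) and the definition of $r$, the sets $\{1,\dots,m+2\}-i$ with $r\le i\le m+2$ are cores. By (b) and (C), so are the sets $\{1,\dots,m\}+j$ with $m<j\le s$. Comparing the values of $g$ on these sets gives the equalities.

The pairs $\{i,k\}$ with $i\le r$ are rich, so $g_i=-g_k$ for all $i\in S$. The rich core $\{1,\dots,m+1\}$ now forces $g=0$.

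Conversely, if $\{1,\dots,m+1\}$ is not rich, then no inner core is rich, and $g=1$ on $S$, $g_k=-1$ satisfies (4.2). If $\{r,k\}$ is not rich, choose $(t,u)\ne(0,0)$ with $(r-1)t+(m+2-r)u=0$. Put $g_k=-t$, and for $i\in S$ put $g_i=t$ if $i<r$ and $g_i=u$ otherwise. Every inner core contains $1,\dots,r-1$, and every rich pair $\{i,k\}$ has $i<r$. So this nonzero $g$ sums to zero on all of these sets, and satisfies (4.2). ∎

The extra conditions do not follow from (C). For $n=4$, $U=3$ and $w=(2,3,3,1)$, the inequality $y_1+y_2+y_3\le1$ defines a facet of $KP$ and satisfies (C) with $S=\{1,2\}$. Yet $F$ contains only seven solutions, while $\dim P^*=9$.
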